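\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\lo}{\underline w}
\newcommand{\hi}{\overline w}

\title{Quadratic Minimization Needs No Precaution\\ Against Zigzagging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods that minimize over a polyhedron by moving along its faces normally restrict the release of constraints, since otherwise they may zigzag and jam at a nonoptimal point. We show that quadratic objectives need no such restriction. In the nearest point problem every sequence of escapes is finite, however the faces are chosen, and its greatest possible length for $m\geq 2n$ inequalities in $\R^n$ is $(m/n)^{\Theta(n^2)}$. Gradient projection with free release cannot jam on any quadratic, convex or not, and it converges linearly in the strictly convex case. It can jam on a cubic that is strongly convex on a four-dimensional box.
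\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification:} 90C20, 65K05, 52B55

\section{Introduction}

Throughout, $\cP=\{x\in\R^n\mid Ax\leq b\}$ is a nonempty polyhedron and $a_1,\dots,a_m$ are the rows of $A$. No nondegeneracy is assumed. Faces are nonempty, and $\cP$ counts as one of them. A face $F$ has affine hull $\cA(F)$, and $\Pi_F$ is the orthogonal projector onto the linear space parallel to $\cA(F)$. For a fixed point $p$, the projection of $p$ onto $\cA(F)$ is $\pi_F$. The cone of feasible directions at $e\in\cP$ is $T(e)$. We start from the following notion of Stromberg \cite{st}.

\begin{definition}
Let $e$ lie in the face $F$, and let $t$ be the largest number in $[0,1]$ for which $e'=e+t(\pi_F-e)$ belongs to $\cP$. If $e'\neq e$, the move from $e$ to $e'$ is an {\it escape} along $F$, and $\pi_F$ is its {\it target}.
\end{definition}

After a linear change of variables, escapes are the nonzero steps of the primal active set method for an arbitrary strictly convex quadratic. The algorithms of \cite{st} release a constraint only when the current point is the projection of $p$ onto its own face. No such point can recur, and this gives finite termination \cite[Theorem 1.4]{st}. The same argument underlies Wolfe's nearest point method \cite{wo76} and the framework of \cite{fkv}. Exponentially long runs of methods of this kind are constructed in \cite{dhr,dm}.

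The idea of releasing constraints earlier is an old one \cite{zo,go}. Its danger is {\it zigzagging}, or {\it jamming}: the same constraints are released and met again infinitely often, and the iterates converge to a point that is not stationary. Wolfe \cite{wo72} showed that this happens to steepest feasible descent, using a convex objective whose gradient is not Lipschitz, and he proved convergence under additional hypotheses. General convergence theorems therefore build in a precaution. Examples are a tolerance for nearly tight constraints \cite{zo}, a bent search path \cite{mc}, and the threshold on multipliers in Rosen's method \cite{ro}, whose convergence was proved by Du and Zhang \cite{dz}.

We determine whether quadratic problems need such precautions, a question for which we know no earlier answer. Theorem \ref{th:finite} shows that escapes need none, and Theorems \ref{th:time} and \ref{th:conv} show the same for gradient steps on an arbitrary quadratic. The examples of Section 2 show that the exponent in the first result has the right order, and that the other two fail in degree three.

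We first record a standard fact.

\begin{lemma}\label{le:cone}
Let $e\in\cP$ and let $d$ be the projection of a vector $g$ onto $T(e)$. Then $d=\Pi_Fg$ for some face $F\ni e$, and
$$\|d\|=\max\{g\cdot u\mid u\in T(e),\ \|u\|\leq1\}.$$
\end{lemma}

\begin{proof}
Choose $\epsilon>0$ with $e+2\epsilon d\in\cP$, and let $F$ be the smallest face containing $e+\epsilon d$. Then $e\in F$, the vector $d$ is parallel to $F$, and $d+v\in T(e)$ for every small $v$ parallel to $F$. Hence $g-d$ is orthogonal to $F$, so $d=\Pi_Fg$. The formula follows from $g\cdot d=\|d\|^2$ and from $g\cdot u\leq d\cdot u$ for $u\in T(e)$.
\end{proof}

Taking $g=p-e$ recovers \cite[Theorem 1.2]{st}: the only point of $\cP$ without an escape is the point nearest to $p$.

To follow a sequence of escapes, attach to each face the affine function
$$h_F(x)=(p-\pi_F)\cdot(x-\pi_F).$$
It vanishes on $\cA(F)$ and depends on $F$ only through $\pi_F$. The {\it signature} of a point $x$ is the list of the signs ($-$, $0$ or $+$) of $h_F(x)$, as $F$ ranges over all faces.

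\begin{lemma}\label{le:sign}
If $e_0,e_1,\dots$ is a sequence of escapes and $j\geq i+2$, then $e_i$ and $e_j$ have different signatures.
\end{lemma}

\begin{proof}
Among the faces used between $e_i$ and $e_j$, choose $F$ with $\|p-\pi_F\|$ largest. Consider any of these escapes, say from $e_k$ to $e_{k+1}$ along $G$. If $\pi_G=\pi_F$, then $h_F=h_G$ vanishes at both ends. If $\pi_G\neq\pi_F$, then
\begin{equation}\label{eq:far}
2h_F(\pi_G)=\|p-\pi_F\|^2-\|p-\pi_G\|^2+\|\pi_G-\pi_F\|^2>0,
\end{equation}
so $h_F(e_k)\geq0$ implies $h_F(e_{k+1})>0$.

The sign of $h_F(e_k)$ is therefore nondecreasing for $i\leq k\leq j$, and it is zero when $F$ is used. If $e_i$ and $e_j$ had the same signature, this sign would be zero throughout, and every target would equal $\pi_F$. But consecutive escapes have different targets, because an escape goes as far toward its target as $\cP$ allows.
\end{proof}

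\begin{theorem}\label{th:finite}
If $\cP\subset\R^n$ has $\varphi$ faces, every sequence of escapes has fewer than $2(2\varphi+1)^n$ steps. For $m\geq n$ this is at most
$$2\cdot3^n(3m/n)^{n^2}.$$
In particular, any procedure that takes some escape whenever one exists reaches the point of $\cP$ nearest to $p$.
\end{theorem}

\begin{proof}
Let $s(q,n)$ be the largest number of sign patterns of $q$ affine functions on $\R^n$. The points with a given pattern form a convex set. A further function splits this set into at most three parts, and splits it only if its zero hyperplane meets the set. Thus $s(q,n)\leq s(q-1,n)+2s(q-1,n-1)$, and by induction
$$s(q,n)\leq\sum_{i\leq n}2^i\binom qi\leq(2q+1)^n.$$
By Lemma \ref{le:sign} the points $e_0,e_2,e_4,\dots$ have distinct signatures, which gives the first bound. The affine hull of a face is determined by at most $n$ rows, so $\varphi\leq\sum_{i\leq n}\binom mi\leq(3m/n)^n$, which gives the second. The last assertion follows from Lemma \ref{le:cone}.
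\end{proof}

\noindent{\it Remark 1.} The bound holds for any differentiable strictly convex objective $f$ that has a minimizer $\pi_F$ on each $\cA(F)$. Put $h_F(x)=-\nabla f(\pi_F)\cdot(x-\pi_F)$ and choose $F$ with $f(\pi_F)$ largest. Strict convexity then gives the inequality in (\ref{eq:far}).
\medskip

We turn to a general quadratic
$$f(x)=\tfrac12x^TQx+c\cdot x,$$
where $Q$ is symmetric and may be singular or indefinite. Projected gradients no longer point at a fixed target in each face, so finite termination cannot be expected. The issue is whether the boundary can force the step sizes to have a finite sum.

\begin{definition}
Let $e$ lie in the face $F$, and suppose $d=-\Pi_F\nabla f(e)\neq0$. A {\it gradient step} of {\it size} $t>0$ along $F$ is a move from $e$ to a point $e'=e+td$ of $\cP$. It is {\it blocked} if $a_id>0$ and $a_ie'=b_i$ for some $i$.
\end{definition}

\begin{theorem}\label{th:time}
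For every matrix $A$ there are an integer $N$ and a number $\delta\in(0,1]$ with the following property. For all $b$, $Q$ and $c$, the sizes of any $N$ consecutive blocked gradient steps, along arbitrary faces, satisfy
$$\|Q\|\,(t_1+\dots+t_N)\geq\delta.$$
\end{theorem}

The proof first shows that, during a long burst of short steps, the relevant part of the gradient keeps a nearly constant direction. For this we adapt the use of successive derivatives and the Cayley--Hamilton theorem in the theory of Zeno states of continuous systems, as in \cite{sp}. A variant of Lemma \ref{le:sign} then rules out the burst.

\begin{proof}
The {\it type} of a blocked step along $F$ is a pair $(S,i)$, where $S$ is the set of rows tight on all of $F$ and $i$ is a chosen blocking row. Write $L_S=\ker A_S$ and $\Pi_S=\Pi_F$. There are finitely many types.

Suppose the theorem fails for $A$. Then there is a sequence of runs of blocked steps, each with its own $b,Q,c$, in which the number of steps tends to infinity and $\|Q\|\sum t_k$ tends to zero. Multiplying $f$ by a positive constant divides the sizes by that constant. We may therefore assume that $\|Q\|\leq1$ and $\sum t_k\to0$. Call such a sequence of runs {\it bad}.

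To {\it trim} a bad sequence is to pass to a subsequence and replace each run by a block of consecutive steps, with the number of steps still tending to infinity. The result is again bad. Below, $o(1)$ denotes a quantity that tends to zero along the sequence, uniformly over the steps of a run, and finitely many runs are discarded whenever necessary.

Choose a bad sequence whose set $\cT$ of types is minimal under inclusion. Then, before or after any trimming,
\begin{equation}\label{eq:thirds}
\text{every type in $\cT$ occurs in each third of each run.}
\end{equation}
Indeed, if this failed for infinitely many runs, trimming would remove a type.

Define the subspaces
\begin{gather*}
W=\sum_{(S,i)\in\cT}L_S,\qquad
L=\{v\in W\mid A_Sv=0,\ a_iv=0\text{ for all }(S,i)\in\cT\},\\
Y=W\cap L^\perp,
\end{gather*}
with orthogonal projectors $\Pi_W,\Pi_L,\Pi_Y$. Let step $k$ of a run start at $e_k$ and have type $(S_k,i_k)$. Put $g_k=-\Pi_W\nabla f(e_k)$ and $y_k=\Pi_Yg_k$. Since $L\subset L_{S_k}\subset W$, the direction of the step is
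\begin{equation}\label{eq:dir}
d_k=\Pi_Lg_k+\Pi_{S_k}y_k.
\end{equation}
We have $y_k\neq0$, because $a_{i_k}d_k>0$ while $a_{i_k}$ vanishes on $L$.

\begin{claim}
After trimming, $y_k/\|y_k\|=v+o(1)$ for a fixed unit vector $v\in Y$.
\end{claim}

\begin{proof}
Let $B=-\Pi_WQ\Pi_L$, so that $\|B\|\leq1$. By (\ref{eq:dir}),
$$g_{k+1}-g_k=-t_k\Pi_WQd_k=t_k\bigl(Bg_k+O(\|y_k\|)\bigr).$$
Put $u^j_k=\Pi_YB^jg_k$ and $U^j_k=(u^0_k,\dots,u^j_k)$. Then $u^0_k=y_k$, so $U_k^j\neq0$, and
\begin{equation}\label{eq:chain}
u^j_{k+1}-u^j_k=t_k\bigl(u^{j+1}_k+O(\|u^0_k\|)\bigr).
\end{equation}
Call level $j$ {\it steady} if $U^j_k/\|U^j_k\|=E+o(1)$ for a fixed unit vector $E$. We must make level $0$ steady.

The Cayley--Hamilton theorem gives $\|u^n_k\|\leq2^n\|U^{n-1}_k\|$. By (\ref{eq:chain}), step $k$ therefore changes $U^{n-1}$ by $O(t_k\|U^{n-1}_k\|)$. Since $\sum t_k\to0$, its relative change over a whole run is $o(1)$. On passing to a subsequence, level $n-1$ is steady.

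Now let level $j\geq1$ be steady, with $E=(E^0,\dots,E^j)$. If $(E^0,\dots,E^{j-1})$ is nonzero, then level $j-1$ is steady too. Otherwise put $X_k=U_k^{j-1}$. By (\ref{eq:chain}),
$$X_{k+1}-X_k=r_k\bigl(V+o(1)\bigr),\qquad r_k=t_k\|U^j_k\|>0,$$
where $V=(0,\dots,0,E^j)$ is a unit vector. In each run choose $l$ with $\|X_l\|$ least, and define $s_k$ by $s_l=0$ and $s_{k+1}-s_k=r_k$. Then $X_k-X_l=s_k(V+o(1))$. Since $\|X_k-X_l\|\leq2\|X_k\|$, it follows that
$$X_k=X_l+s_kV+o(\|X_k\|).$$
So the unit vector in the direction of $X_k$ is within $o(1)$ of the one in the direction of $X_l+s_kV$. The latter points move monotonically along a line, so their directions have total variation at most $\pi$. Cut a run of $\ell$ steps into $\lfloor\sqrt\ell\rfloor$ blocks of at least $\lfloor\sqrt\ell\rfloor$ steps each. On one block this variation is at most $\pi/\lfloor\sqrt\ell\rfloor$. Trimming to these blocks and passing to a subsequence makes level $j-1$ steady. The claim follows by downward induction.
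\end{proof}

By the claim, (\ref{eq:dir}) becomes
\begin{equation}\label{eq:dir2}
d_k=\Pi_Lg_k+\|y_k\|\bigl(\Pi_{S_k}v+o(1)\bigr).
\end{equation}
Among the sets occurring in $\cT$, choose $S$ with $\|\Pi_Sv\|$ least, and put $w=v-\Pi_Sv$. This vector lies in $W$ and is orthogonal to $L_S$, hence to $L$. If $\Pi_{S_k}v=\Pi_Sv$, then $w\perp L_{S_k}$, and $w\cdot d_k=0$ exactly. If $\Pi_{S_k}v\neq\Pi_Sv$, then
$$2\,w\cdot\Pi_{S_k}v=\|\Pi_{S_k}v\|^2-\|\Pi_Sv\|^2+\|\Pi_{S_k}v-\Pi_Sv\|^2>0,$$
and (\ref{eq:dir2}) gives $w\cdot d_k>0$.

Thus $w\cdot e_k$ is nondecreasing along a run. But $w\cdot x$ is constant on the subspace $A_Sx=b_S$, which by (\ref{eq:thirds}) is visited in the first third and in the last. So $\Pi_{S_k}v=\Pi_Sv$ throughout the middle third, and hence for every type in $\cT$. It follows that $w\perp W$, so $w=0$ and $\Pi_{S_k}v=v$ for all $k$.

In particular $A_{S_k}v=0$ for all $k$. As $v\in W\setminus L$, some blocking row $i$ occurring in $\cT$ has $a_iv\neq0$. By (\ref{eq:dir2}), $a_ie_k$ is then strictly monotone along a run. By (\ref{eq:thirds}) it equals $b_i$ at the ends of two different steps, which is a contradiction.
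\end{proof}

Let $\chi(e)$ be the norm of the projection of $-\nabla f(e)$ onto $T(e)$. It vanishes exactly at the Karush--Kuhn--Tucker points. Theorem \ref{th:time} applies to the following class of methods, in which any number of constraints may be released at any step.

\begin{algorithm}\label{al:main}
Let $f$ be bounded below on $\cP$. Fix $\gamma\in(0,1]$ and $e\in\cP$.
\begin{align*}
&\text{\rm while }\chi(e)>0\ \{\\
&\qquad\text{\rm choose a face $F\ni e$ such that }d=-\Pi_F\nabla f(e)\\
&\qquad\qquad\text{\rm satisfies }d\in T(e)\text{ \rm and }\|d\|\geq\gamma\chi(e);\\
&\qquad\text{\rm replace $e$ by the minimizer of $f$ on }\cP\cap\{e+td\mid t\geq0\}.\\
&\}
\end{align*}
\end{algorithm}

Some lower bound on $\|d\|$ is needed, since otherwise the method could remain in a wrong face forever. By Lemma \ref{le:cone} a choice is always available, namely steepest feasible descent, which is the method that jams in Wolfe's example.

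\begin{theorem}\label{th:conv}
Let $f$ be any quadratic with $f_*=\inf_{\cP}f>-\infty$, let $e_0,e_1,\dots$ be the iterates of Algorithm \ref{al:main}, and let $N,\delta$ be the constants of Theorem \ref{th:time}. If $Q=0$, the algorithm stops in fewer than $N$ steps. If $Q\neq0$, then after $k\geq N$ steps
\begin{equation}\label{eq:rate}
\min_{j<k}\chi(e_j)^2\leq\frac{2\|Q\|\,(f(e_0)-f_*)}{\gamma^2\delta\lfloor k/N\rfloor},
\end{equation}
and every accumulation point of an infinite run is a Karush--Kuhn--Tucker point. If the least eigenvalue $\mu$ of $Q$ is positive, then
\begin{equation}\label{eq:linear}
f(e_k)-f_*\leq\exp\Bigl(-\frac{\gamma^2\delta\mu}{\|Q\|}\Bigl\lfloor\frac kN\Bigr\rfloor\Bigr)\,(f(e_0)-f_*).
\end{equation}
\end{theorem}

\begin{proof}
Along the search ray, $f(e+td)=f(e)-t\|d\|^2+\frac12t^2d^TQd$. A step that is not blocked has $t\,d^TQd=\|d\|^2$, and so $\|Q\|t\geq1$. Together with Theorem \ref{th:time}, this shows that {\it any} $N$ consecutive steps satisfy $\|Q\|\sum t_k\geq\delta$. This settles the case $Q=0$.

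Every step has $t\,d^TQd\leq\|d\|^2$, so
\begin{equation}\label{eq:drop}
f(e_k)-f(e_{k+1})\geq\tfrac12t_k\|d_k\|^2\geq\tfrac12\gamma^2t_k\chi(e_k)^2.
\end{equation}
Summation gives (\ref{eq:rate}). If $\mu>0$ and $x_*$ is the minimizer, Lemma \ref{le:cone} gives
$$f(e)-f_*\leq\chi(e)\|x_*-e\|-\tfrac12\mu\|x_*-e\|^2\leq\chi(e)^2/(2\mu).$$
By (\ref{eq:drop}), step $k$ then multiplies $f-f_*$ by at most $\exp(-\gamma^2\mu t_k)$, which gives (\ref{eq:linear}).

Finally, let $\bar e$ be an accumulation point with $\chi(\bar e)>0$. Some $x\in\cP$ has $\nabla f(\bar e)\cdot(x-\bar e)<0$. By Lemma \ref{le:cone} there is $\chi_0>0$ such that $\chi\geq\chi_0$ at all points of $\cP$ in a ball about $\bar e$. By (\ref{eq:drop}), a step starting in this ball lowers $f$ by at least $\frac12\gamma\chi_0\|e_{k+1}-e_k\|$. Since $f(e_k)$ converges, the iterates that follow a sufficiently late one near $\bar e$ never leave the ball. This contradicts (\ref{eq:rate}) applied to that tail of the run.
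\end{proof}

\noindent{\it Remark 2.} Suppose that the tight rows are linearly independent at each point of $\cP$. Then Algorithm \ref{al:main} includes Rosen's method with its threshold removed, which releases the row with the most negative multiplier whenever there is one. Indeed, write $-\nabla f(e)=g_0+\sum\lambda_ja_j^T$, where the sum is over the tight rows and $g_0$ is orthogonal to them. Then $\chi(e)\leq\|g_0\|+\sum_{\lambda_j<0}|\lambda_j|\,\|a_j\|$. Releasing row $i$ gives a feasible $d$ with $\|d\|^2=\|g_0\|^2+\lambda_i^2\|\Pi_Fa_i^T\|^2$. So $\gamma$ can be taken to depend only on $A$.

\medskip
\noindent{\it Remark 3.} A change of variables extends Theorems \ref{th:time} and \ref{th:conv} to gradients and projections in any fixed inner product. The rate (\ref{eq:linear}) depends on the condition number of $Q$ in the same way as that of unconstrained steepest descent. The constants $N$ and $\delta$ come from a compactness argument, however, and we have no estimate for them.

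\section{Examples}

We give two constructions that mark the limits of the preceding theorems.

\subsection{A Long Sequence of Escapes}

A method that releases constraints only at the points $\pi_F$ makes $O(n\varphi)$ escapes, which is $(m/n)^{O(n)}$ for $m\geq2n$. Theorem \ref{th:finite} has $n^2$ in the exponent instead. This is the true worst case for free release.

\begin{theorem}\label{th:long}
For $n\geq9$ and $m\geq2n$ there are a polyhedron in $\R^n$ defined by at most $m$ inequalities, a point $p$ outside it, and a sequence of at least
$$(m/n)^{\lfloor(n-1)/4\rfloor^2}$$
escapes toward $p$.
\end{theorem}

The sequence operates a counter with $r$ digits, each having exponentially many values. The digits are stored in real coordinates, and a single auxiliary polytope serves to advance all of them. The bounds on the digits vary affinely over this polytope, as in the deformed products of \cite{km,az}.

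\begin{proof}
Put $r=\lfloor(n-1)/4\rfloor$, $k=\lceil m/n\rceil+1$ and $K=k^r$.

\smallskip
{\it The polyhedron.} Let $C$ be the product of $r$ copies of the polygon with vertices $(i,i^2)$, $0\leq i<k$. For $\xi\in C$ let $u(\xi)=\sum_{l=1}^r k^{l-1}\xi_{l,1}$, where $\xi_{l,1}$ is the first coordinate in the $l$th factor. Each $a\in\{0,\dots,K-1\}$ is the value of $u$ at a vertex $\xi^a$. Let $\Delta$ be the convex hull of the unit vectors $\epsilon_1,\dots,\epsilon_r$ of $\R^r$. Let $Z\subset\R^{3r+1}$ be the pyramid with apex at the origin $o$ and base
$$Z_0=\{(\sigma,\xi,\beta)\mid\sigma\in\Delta,\ \xi\in C,\ 0\leq\beta\leq1\}.$$
It has $r+kr+3$ facets. For $1\leq l\leq r$ define affine functions $\lo_l,\hi_l$ by $\lo_l(o)=-1$, $\hi_l(o)=K+1$ and, on $Z_0$,
\begin{align*}
\lo_l&=u(\xi)+\tfrac12(1+\beta)-(K+1)(1-\sigma_l),\\
\hi_l&=(K+1)(1-\beta+\sigma_l+\dots+\sigma_r).
\end{align*}
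Set
$$\cP=\{(z,w)\in Z\times\R^r\mid\lo_l(z)\leq w_l\leq\hi_l(z)\text{ for all }l\}.$$
This uses $4r+1\leq n$ variables and $(k+3)r+3\leq m$ inequalities. Any remaining variables are left free and play no part.

For given $j$ and $a$, the vertices $o$, $v=(\epsilon_j,\xi^a,0)$ and $v'=(\epsilon_j,\xi^a,1)$ are pairwise joined by edges of $Z$. Define the vector $\theta$ by $\theta\cdot z=\sum\sigma_l-2\beta$. We will need the following values.
$$
\begin{array}{l|ccc}
 & o & v & v'\\ \hline
\theta\cdot z & 0 & 1 & -1\\
\lo_j & -1 & a+\frac12 & a+1\\
\lo_l\quad(l\neq j) & -1 & \leq-1 & \leq-1\\
\hi_l\quad(l\leq j) & K+1 & 2(K+1) & K+1\\
\hi_l\quad(l>j) & K+1 & K+1 & 0
\end{array}
$$

{\it The ideal path.} Start at $(o,0)$. Suppose the path has reached $(o,w)$, where $w\in\{0,\dots,K\}^r$ and not all entries equal $K$. Let $j$ be the last index with $w_j<K$, put $a=w_j$, and take $v,v'$ as above. Make the following moves. A coordinate $w_l$ that is not held at one of its bounds is called {\it free}, and stays constant unless we say otherwise.
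\begin{enumerate}
\item Move $z$ from $o$ toward $v$ until $\lo_j(z)=a$. Begin to hold $w_j=\lo_j(z)$.
\item For $l=r,r-1,\dots,j+1$ in turn, raise $w_l$ to $\hi_l(z)$ and begin to hold it there.
\item Move $z$ to $v$.
\item Move $z$ from $v$ to $v'$. Now $w_j=a+1$, and $w_l=0$ for $l>j$.
\item Free all the $w_l$, and move $z$ from $v'$ to $o$.
\end{enumerate}
These moves add one to $w$, read as a numeral in base $K+1$. The whole path thus has at least $(K+1)^r-1\geq k^{r^2}$ moves.

Each move lies in the face $F$ of $\cP$ defined by its edge of $Z$ and the bounds being held. The table shows that the move immediately leaves every inequality that is tight at its start but not on all of $F$. It also shows that the move ends by meeting the relative interior of a facet of $F$ transversally: either $z$ reaches an end of its edge, or exactly one more bound on $w$ becomes tight.

\smallskip
{\it The objective.} For a large number $\omega$, minimize
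\begin{equation}\label{eq:obj}
\|z-\omega^{r+1}\theta\|^2+\sum_{l=1}^r\omega^{2(r+1-l)}(w_l-\omega^l)^2.
\end{equation}
After the coordinates $w_l$ are rescaled, this is the squared Euclidean distance to a point $p$ outside the polyhedron. We compute in the unscaled coordinates.

Consider the face $F$ of a move, and write its edge as $z=z_0+s(z_1-z_0)$, oriented along the cycle $o\to v\to v'\to o$. Then $\cA(F)$ is parametrized by $s$ and the free $w_l$, and (\ref{eq:obj}) separates in these parameters. At the target $\pi_F$, each free $w_l$ equals $\omega^l$.

If no bound is held, as in moves 1 and 5, then $\theta\cdot(z_1-z_0)=1$, and the target has
$$s=\omega^{r+1}\bigl(\|z_1-z_0\|^{-2}+o(1)\bigr)\qquad(\omega\to\infty).$$
In the other moves $j$ is the least held index, and $w_j$ has a slope $\zeta>0$ as a function of $s$. The linear equation for the optimal $s$ is then
$$\omega^{2(r+1-j)}\bigl(\zeta^2+o(1)\bigr)\,s=\omega^{2(r+1)-j}\bigl(\zeta+o(1)\bigr),$$
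so $s=\omega^j(1/\zeta+o(1))$.

Comparing powers of $\omega$, we see that $s$ dominates in moves 1, 3, 4 and 5, while the free $w_l$ of largest index dominates in move 2. In every case $\pi_F$ recedes to infinity in the direction of the ideal move.

Now argue by induction over the moves. Suppose that, for all large $\omega$, escapes have led to a point that has the same tight inequalities as the corresponding ideal point and tends to it as $\omega\to\infty$. By the transversality noted above, the escape along the next face $F$ exists for large $\omega$. It ends in the relative interior of the same facet of $F$ as the ideal move, at a point tending to the ideal endpoint. There are finitely many moves, so one sufficiently large $\omega$ serves for all of them.
\end{proof}

\subsection{Jamming in Degree Three}

Theorem \ref{th:conv} does not follow from smoothness or good conditioning. Write $x=(y_1,y_2,z_1,z_2)$, let $\cP=[0,1]^2\times[-1,1]^2$, and put
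\begin{gather*}
q_1=33z_1^2-52z_2,\qquad q_2=26z_2-17z_1^2,\\
f(x)=\tfrac12M\|x\|^2-z_1-z_1z_2-y_1q_1-y_2q_2.
\end{gather*}
On $\cP$ the absolute row sums of $\nabla^2f-MI$ are less than $200$. So for $M>200$ the cubic $f$ is strongly convex on $\cP$, and its condition number there tends to $1$ as $M\to\infty$. The origin is not stationary, since $\partial f/\partial z_1=-1$ there.

\begin{theorem}\label{th:cubic}
For every $M>200$ there is a point of $\cP$ from which steepest feasible descent for $f$, with exact line search, converges to the origin.
\end{theorem}

\begin{proof}
Let $D_\rho=\operatorname{diag}(\rho^3,\rho^3,\rho,\rho^2)$. Differentiation shows that
$$-\nabla f(D_\rho x)=\rho^{-1}D_\rho V_\rho(x),$$
where $V_\rho(x)$ is a polynomial in $(\rho,x)$ and $V_0(x)=(q_1,q_2,1,z_1)$. A step of size $\rho s$ along the negative gradient therefore takes $D_\rho x$ to $D_\rho(x+sV_\rho(x))$.

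Start at $x=(\eta,0,-1,\zeta)$. Take a step along $V_\rho$ until $y_1=0$, and then a second step, along the new value of $V_\rho$, until $y_2=0$. For $(\rho,\eta,\zeta)$ equal to $u_*=(0,\frac9{16},\frac{21}{32})$ the steps are as follows.
$$
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c}
x & V_0(x) & s\\ \hline
(\frac9{16},\,0,\,-1,\,\frac{21}{32}) & (-\frac98,\,\frac1{16},\,1,\,-1) & \frac12\\
(0,\,\frac1{32},\,-\frac12,\,\frac5{32}) & (\frac18,\,-\frac3{16},\,1,\,-\frac12) & \frac16\\
(\frac1{48},\,0,\,-\frac13,\,\frac7{96}) & &
\end{array}
$$
The last point is $D_{1/3}$ times the first. For $(\rho,\eta,\zeta)$ near $u_*$, the last point can thus be written as $D_\kappa(\eta',0,-1,\zeta')$ with $\kappa$ near $\frac13$. This defines a smooth map
$$\Phi(\rho,\eta,\zeta)=(\kappa\rho,\eta',\zeta')$$
with fixed point $u_*$.

When $\rho>0$ and $(\rho,\eta,\zeta)$ is near $u_*$, the map $\Phi$ describes two steps of the descent method from $D_\rho(\eta,0,-1,\zeta)$. Indeed, the signs in the table show that the negative gradient is feasible at both starting points, so it is the steepest feasible direction. Both steps lie near the origin, where the derivative of $f$ along them is close to $-1$, so the line search runs to the boundary. It remains to find an orbit of $\Phi$ with $\rho>0$ that stays near $u_*$ and converges to it.

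We use the Lyapunov--Perron construction of a stable manifold. Write $\Phi(u_*+u)=u_*+Ju+R(u)$, where $R$ and its derivative vanish at $0$. Choose $\lambda\in(\frac13,1)$ that is not the modulus of an eigenvalue of $J$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for the moduli below and above $\lambda$. For small $\xi$ in the range of $\Pi_-$, consider the equations
$$u_k=J^k\xi+\sum_{j<k}J^{k-1-j}\Pi_-R(u_j)-\sum_{j\geq k}J^{k-1-j}\Pi_+R(u_j)\qquad(k\geq0),$$
with negative powers of $J$ taken on the range of $\Pi_+$. The right side is a contraction on a ball of radius $O(\|\xi\|)$ in the norm $\sup_k\lambda^{-k}\|u_k\|$. Its fixed point satisfies $u_{k+1}=Ju_k+R(u_k)$, tends to zero, and has $u_0=\xi+O(\|\xi\|^2)$.

The first row of $J$ is $(\frac13,0,0)$. Hence the coordinate $\rho$ vanishes on the range of $\Pi_+$, and so it does not vanish on the range of $\Pi_-$. Take for $\xi$ a small multiple of a vector in the latter range with $\rho>0$. The resulting orbit starts with $\rho>0$, and $\rho$ stays positive because $\kappa>0$. The corresponding iterates converge to the origin.
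\end{proof}

\begin{thebibliography}{99}

\bibitem{az} Amenta, N., Ziegler, G.M.: Deformed products and maximal shadows of polytopes. Contemp. Math. 223, 57--90 (1999)

\bibitem{dhr} De Loera, J.A., Haddock, J., Rademacher, L.: The minimum Euclidean-norm point on a convex polytope: Wolfe's combinatorial algorithm is exponential. arXiv:1710.02608 (2017)

\bibitem{dm} Disser, Y., Mosis, N.: Wolfe's minimum-norm-point method generalizes the simplex method. arXiv:2611.12680 (2026)

\bibitem{dz} Du, D.-Z., Zhang, X.-S.: Global convergence of Rosen's gradient projection method. Math. Programming 44, 357--366 (1989)

\bibitem{fkv} Fujishige, S., Kitahara, T., V\'egh, L.A.: An update-and-stabilize framework for the minimum-norm-point problem. arXiv:2211.02560 (2022)

\bibitem{go} Goldfarb, D.: Extensions of Newton's method and simplex methods for solving quadratic programs. In: Lootsma, F.A. (ed.) Numerical Methods for Non-linear Optimization. Academic Press (1972)

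\bibitem{km} Klee, V., Minty, G.J.: How good is the simplex algorithm? In: Shisha, O. (ed.) Inequalities III, 159--175. Academic Press (1972)

\bibitem{mc} McCormick, G.P.: Anti-zig-zagging by bending. Management Sci. 15, 315--320 (1969)

\bibitem{ro} Rosen, J.B.: The gradient projection method for nonlinear programming. Part I. Linear constraints. J. Soc. Indust. Appl. Math. 8, 181--217 (1960)

\bibitem{sp} Shen, J., Pang, J.-S.: Linear complementarity systems: Zeno states. SIAM J. Control Optim. 44, 1040--1066 (2005)

\bibitem{st} Stromberg, M.: A class of algorithms for quadratic minimization. arXiv preprint (February 2023)

\bibitem{wo72} Wolfe, P.: On the convergence of gradient methods under constraint. IBM J. Res. Develop. 16, 407--411 (1972)

\bibitem{wo76} Wolfe, P.: Finding the nearest point in a polytope. Math. Programming 11, 128--149 (1976)

\bibitem{zo} Zoutendijk, G.: Methods of Feasible Directions. Elsevier (1960)

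\end{thebibliography}

\end{document}
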